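# Cutting planes for mixed-integer convex semi-infinite programming: the exact rate with an inexact separation oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oustry and Cerulli proved that the Cutting-Planes (CP) algorithm for Semi-Infinite Programming (SIP) has an optimality gap in $O(1/k)$ after $k$ calls to an inexact separation oracle. Their theorem requires a strongly convex objective, linear constraints and a convex domain, and they left the mixed-integer case open. We remove the convexity of the domain and the linearity of the constraints. With $p$ integer variables, their bound is multiplied by at most $2^{p+1}$ once $k\ge 2^p$, and by $2^p$ asymptotically, whatever the range of the integer variables and the number of continuous ones. If the integer lattice is replaced by any uniformly discrete set, the asymptotic factor is the Helly number of that set. We prove that this rate is exact, leading constant included, for every oracle accuracy.

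**Keywords:** Semi-Infinite Programming, Mixed-Integer Convex Programming, Inexact Oracle, Helly number

## 1 Introduction

A Semi-Infinite Programming (SIP) problem has finitely many variables and one constraint for each value of a parameter. Let $F\colon\mathbb R^m\to\mathbb R$ and $G\colon\mathbb R^m\times\mathbb R^n\to\mathbb R$ be continuous, and let $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ be non-empty and compact. We study

$$\min_{x\in\mathcal X}\ F(x)\quad\text{s.t.}\quad G(x,y)\le 0\quad\forall y\in\mathcal Y. \tag{SIP}$$

We suppose that (SIP) is feasible and write $F^*$ for its value. The *separation problem* at $x$ is $\phi(x)=\max_{y\in\mathcal Y}G(x,y)$.

**Assumption 1.** The function $F$ is $\mu$-strongly convex. For every $y\in\mathcal Y$, the function $G(\cdot,y)$ is convex and $R$-Lipschitz on $\mathsf{conv}(\mathcal X)$. Here $\mu,R>0$.

The domain $\mathcal X$ need not be convex. Our main example is

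$$\mathcal X=\mathcal C\cap(S\times\mathbb R^q),\qquad \mathcal C\subset\mathbb R^{p+q}\text{ compact and convex},\quad S\subset\mathbb R^p\text{ closed}. \tag{1}$$

The choice $S=\mathbb Z^p$ gives mixed-integer convex SIP. We write $x=(w,u)$, and call the set of points of $\mathcal X$ with a given $w$ a *fiber*.

The separation problem may be hard. Following [1], we access it through a *$\delta$-oracle*, with $\delta\in[0,1)$. At $x\in\mathcal X$, this oracle returns $\hat y(x)\in\mathcal Y$ such that

$$G(x,\hat y(x))\ge\phi(x)-\delta\,|\phi(x)|. \tag{2}$$

The oracle of [1] also returns an upper bound on $\phi(x)$, which we do not use.

The Cutting-Planes (CP) algorithm [2, 3] alternates between solving a finite relaxation of (SIP) and adding the constraint returned by the oracle. Its analysis for strongly convex objectives goes back to Levitin and Polyak [4] and Topkis [5]. An $O(1/k)$ rate for a class of SIP problems with an exact oracle is given in [6]. The closest result to ours is due to Oustry and Cerulli [1, Th. 5]. For convex $\mathcal X$, linear $G(\cdot,y)$ and under a Slater condition, they prove that the iterates satisfy

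$$F^*-F(x^k)\le\frac{2A}{k+2},\qquad A:=\frac{R^2\tau^2}{\mu(1-\delta)^2}, \tag{3}$$

where $\tau$ measures the size of an optimal dual solution. This bound was recently applied to spline smoothing [7]. Its proof reads the CP algorithm as a Frank–Wolfe algorithm on the Lagrangian dual, so it needs a zero duality gap. The conclusion of [1] proposes the mixed-integer case as a research direction.

For mixed-integer convex programs, the outer approximation and extended cutting plane methods are known to converge [8, 9], and the former may need $2^p$ iterations [10]. Centerpoint methods [11] reach accuracy $\eta$ with $O(2^pq(p+q)\log(1/\eta))$ oracle calls, and $\Omega(2^pq\log(1/\eta))$ calls are needed at high accuracy [12]. Unlike (3), these bounds grow with the number $q$ of continuous variables. One could also apply (3) to each fiber separately. This multiplies the number of oracle calls by the number of fibers, which is unbounded even for $p=1$.

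This paper makes three contributions.

(i) We extend (3) to nonconvex domains (Theorem 5). For $S=\mathbb Z^p$ and $k\ge2^p$, the CP algorithm satisfies
$$F^*-F(x^k)\le\frac{4\cdot2^pA}{k+2^{p+1}+1}.$$
For general $S$, a bound of the same order holds with the Helly number $H(S)$ in place of $2^p$. The theorem contains (3) for $k\ge1$, under weaker assumptions.

(ii) We determine the worst-case gap. For every uniformly discrete $S$ with finite Helly number and every $\delta$, it equals $(2+o(1))H(S)A/k$ (Theorem 10). No other choice of query points improves the relaxation by more than an absolute constant factor (Theorem 11).

(iii) For $S=\mathbb Z^p$, we show that a regularized CP algorithm has the same asymptotic guarantee when $F$ is strongly convex in the continuous variables only (Theorem 7).

All bounds count oracle calls, and the finite relaxations are solved exactly, as in [1]. Appendix A.1 collects the notation.

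## 2 Convergence rate for the CP algorithm over a nonconvex domain

Over a nonconvex domain, an iteration may make no progress, because the next iterate can move to another fiber at no cost. We therefore measure progress over blocks of iterations. Subsection 2.1 introduces the number that fixes their length, and Subsection 2.2 studies one block. The rates are proved in Subsections 2.3 and 2.4.

### 2.1 Midpoint number and exact penalty parameter

We define the *midpoint number* $\mathsf{mid}(\mathcal X)$ as the least integer $h\ge1$ such that, for all $x_0,\dots,x_h\in\mathcal X$,

$$\mathcal X\cap\mathsf{conv}\Big\{\frac{x_i+x_j}2:0\le i<j\le h\Big\}\neq\emptyset. \tag{4}$$

It is $+\infty$ if there is no such integer. Property (4) for one value of $h$ implies it for all larger values.

**Assumption 2.** The integer $h$ satisfies $\mathsf{mid}(\mathcal X)\le h$.

The *Helly number* $H(S)$ of $S\subset\mathbb R^p$ is the least $h\ge1$ with the following property: if a finite family of convex sets has no common point in $S$, then some subfamily of at most $h$ sets has none. Doignon [13] proved that $H(\mathbb Z^p)=2^p$.

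**Lemma 1.** *A union of $h$ convex sets has midpoint number at most $h$. A set of the form (1) has midpoint number at most $H(S)$.*

*Proof.* See Appendix A.2. ∎

The Helly number of $\mathbb Z^p\times\mathbb R^q$ is $2^p(q+1)$ [14, 15], whereas its midpoint number is at most $2^p$. This is why $q$ will not appear in our rates.

Since there may be a duality gap, we define $\tau$ as an exact penalty parameter. From now on, $A$ is given by the formula in (3) with this $\tau$.

**Assumption 3.** The constant $\tau>0$ satisfies $F(x)+\tau\phi(x)^+\ge F^*$ for all $x\in\mathcal X$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) Suppose that $\mathcal X$ is a finite union of non-empty compact convex sets, on each of which $\min\phi\ne0$. Then Assumption 3 holds for some $\tau$.*

*(b) In the setting of [1, Th. 5], the inequality of Assumption 3 holds with the constant $\tau$ of that theorem.*

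*Proof.* See Appendix A.3. ∎

For mixed-integer problems, it is thus enough that each fiber be either infeasible or strictly feasible.

### 2.2 The CP algorithm and its progress over a block

A *cut* is a convex combination of functions $G(\cdot,y)$ with $y\in\mathcal Y$. For a finite set $\mathcal B$ of cuts, we define the relaxation

$$v(\mathcal B)=\min\{F(x):x\in\mathcal X,\ g(x)\le0\ \ \forall g\in\mathcal B\}\le F^*.$$

> **Algorithm 1. CP algorithm with periodic constraint management**
>
> **Input:** a $\delta$-oracle, a tolerance $\epsilon\ge0$ and a period $h$. Set $\mathcal M^0=\emptyset$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute an optimal solution $x^k$ of the relaxation $v(\mathcal M^k)$.
> 2. Call the oracle and set $g_k=G(\cdot,\hat y(x^k))$. If $g_k(x^k)\le\epsilon$, return $x^k$.
> 3. If $h$ divides $k$, choose any finite $\mathcal B^k\subset\mathsf{conv}(\mathcal M^k)$ with $v(\mathcal B^k)=F(x^k)$. Otherwise, set $\mathcal B^k=\mathcal M^k$.
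> 4. Set $\mathcal M^{k+1}=\mathcal B^k\cup\{g_k\}$.

Ties in Step 1 are broken arbitrarily. Three special cases are worth noting.

- Taking $\mathcal B^k=\mathcal M^k$ throughout gives the algorithm of Blankenship and Falk [2], which requires no knowledge of $h$.
- For $h=1$, Step 3 allows every strategy of [1, Alg. 1]. Those strategies keep an optimal dual vector in the cone generated by $\mathcal B^k$, so $v(\mathcal B^k)=F(x^k)$ by weak duality.
- Cuts can be aggregated so that their number stays bounded, as the next proposition shows.

**Proposition 3.** *Let Assumption 1 hold with affine functions $G(\cdot,y)$. Let $\mathcal X$ have the form (1), where $\mathcal C$ is a polytope, $S$ is discrete and $H(S)\le h$. Then Step 3 can be carried out so that every relaxation has at most $2h$ cuts.*

*Proof.* See Appendix A.4. The argument adapts the optimality certificates of [16, 17]. ∎

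We write $t=1-\delta$ and $\Delta_k=F^*-F(x^k)$. Since $v(\mathcal M^{k+1})\ge v(\mathcal B^k)=F(x^k)$, the gaps $\Delta_k$ are nonincreasing, and they are nonnegative. *Block $s$* is the set of $h+1$ indices $\{sh,\dots,(s+1)h\}$. We only consider blocks whose last iterate has been computed.

**Lemma 4.** *Under Assumptions 1–2, the following hold in every block $s$.*

*(a) For all $i<j$ in the block, $\|x^i-x^j\|\ge t\phi(x^i)/R>0$. Under Assumption 3, this gives $\mu\|x^i-x^j\|^2\ge\Delta_i^2/A$.*

*(b) There exist $i<j$ in the block such that $\Delta_{sh}-\Delta_{(s+1)h}\ge\frac\mu8\|x^i-x^j\|^2$.*

*(c) Let $i<j$ be in the block. If $\frac12(x^i+x^j)\in\mathcal X$, then $\Delta_i-\Delta_j\ge\frac\mu4\|x^i-x^j\|^2$. If $[x^i,x^j]\subset\mathcal X$, then $\Delta_i-\Delta_j\ge\frac\mu2\|x^i-x^j\|^2$.*

*Proof.* No cut is deleted at an interior index of the block. Hence, for $i<j$ in the block, $x^j$ satisfies all the cuts of $\mathcal B^i\cup\{g_i\}$. Moreover, $x^i$ is an optimal solution of $v(\mathcal B^i)$.

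(a) The algorithm did not stop at iteration $i$, so $\phi(x^i)\ge g_i(x^i)>0$. By (2),
$$t\phi(x^i)\le g_i(x^i)\le g_i(x^i)-g_i(x^j)\le R\|x^i-x^j\|.$$
The second claim follows from $\Delta_i\le\tau\phi(x^i)$.

(b) By (4), some $\bar x\in\mathcal X$ is a convex combination of the pairwise midpoints of the iterates of the block. Cuts are convex, so $\bar x$ satisfies those of $\mathcal B^{sh}$. Since $F$ is convex, its value at one of the midpoints is at least $F(\bar x)$. For the corresponding pair $i<j$, strong convexity gives
$$F(x^{sh})\le F(\bar x)\le F\Big(\frac{x^i+x^j}2\Big)\le F(x^{(s+1)h})-\frac\mu8\|x^i-x^j\|^2.$$

(c) Let $\lambda\in(0,1)$ be such that $(1-\lambda)x^i+\lambda x^j\in\mathcal X$. This point satisfies the cuts of $\mathcal B^i$, so
$$F(x^i)\le(1-\lambda)F(x^i)+\lambda F(x^j)-\frac\mu2\lambda(1-\lambda)\|x^i-x^j\|^2.$$
Thus $\Delta_i-\Delta_j\ge\frac\mu2(1-\lambda)\|x^i-x^j\|^2$. We take $\lambda=\frac12$ in the first case and let $\lambda\to0$ in the second. ∎

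### 2.3 Convergence rates for the optimality gap and the feasibility error

**Theorem 5.** *Under Assumptions 1–3, suppose that Algorithm 1 executes iteration $k\ge h$. Then*

$$F^*-F(x^k)\le\frac{12\,h\,R^2\tau^2}{\mu(1-\delta)^2}\,\frac1{k+1}. \tag{5}$$

*The constant improves in the following cases.*

*(a) If $\mathcal X$ has the form (1) with $S=\mathbb Z^p$, and $h=2^p$, then*
$$F^*-F(x^k)\le\frac{4hA}{k+2h+1}.$$

*(b) If $\mathcal X$ is a union of $h$ convex sets, then*
$$F^*-F(x^k)\le\frac{2hA}{k+2h+1}.$$

*(c) Let $\mathcal X$ have the form (1), where $H(S)\le h$ and distinct points of $S$ are at distance at least $\sigma>0$. Set $k_0=h\lceil96A/(\mu\sigma^2)\rceil$. If $k\ge k_0+h$, then*
$$F^*-F(x^k)\le\frac{2hA}{k-k_0}.$$

*Proof.* We first prove by induction that

$$\Delta_{sh}\le\frac{12A}{s+1}\qquad\text{for }1\le s\le\lfloor k/h\rfloor. \tag{6}$$

This implies (5), because $s=\lfloor k/h\rfloor$ satisfies $\Delta_k\le\Delta_{sh}$ and $(s+1)h\ge k+1$.

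**Base case ($s=1$).** The function $F+\tau\phi^+$ is convex on $\mathsf{conv}(\mathcal X)$ and at least $F^*$ on $\mathcal X$. By (4), it is at least $F^*$ at some midpoint $\frac12(x^i+x^j)$ with $0\le i<j\le h$. Set $d=\|x^i-x^j\|$. The function $\phi$ is $R$-Lipschitz, and $0<\phi(x^i)\le Rd/t$ by Lemma 4(a). Therefore
$$F^*\le F(x^h)-\frac\mu8d^2+\tau\Big(\phi(x^i)+\frac{Rd}2\Big)\le F(x^h)-\frac\mu8d^2+\frac{3R\tau}{2t}\,d.$$
Maximizing the right-hand side over $d$ gives $\Delta_h\le\frac92A\le6A$.

**Induction.** Lemma 4(a)–(b) and the monotonicity of the gaps give
$$\Delta_{sh}\ge\Delta_{(s+1)h}+\frac{\Delta_{(s+1)h}^2}{8A}.$$
If $\Delta_{(s+1)h}>12A/(s+2)$ for some $s\ge1$, then
$$\Delta_{sh}>\frac{12A}{s+2}\Big(1+\frac3{2(s+2)}\Big)\ge\frac{12A}{s+2}\Big(1+\frac1{s+1}\Big)=\frac{12A}{s+1}.$$
This contradicts the induction hypothesis, so (6) holds.

**Improved constants.** Suppose that every block $s\ge s_0$ contains indices $i<j$ with

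$$\Delta_j\le\Delta_i-\frac{\Delta_i^2}{\kappa A}. \tag{7}$$

The right-hand side is at most $\kappa A/4$, so $\Delta_{(s_0+1)h}\le\kappa A/4$. If $\Delta_j>0$, then (7) also gives

$$\frac1{\Delta_j}-\frac1{\Delta_i}\ge\frac{\Delta_i}{\kappa A\,\Delta_j}\ge\frac1{\kappa A}. \tag{8}$$

While the gap is positive, each further block thus increases its reciprocal by at least $1/(\kappa A)$. Hence $\Delta_{sh}\le\kappa A/(s-s_0+3)$ for $s>s_0$, and

$$\Delta_k\le\frac{\kappa hA}{k-s_0h+2h+1}\qquad\text{for }k\ge(s_0+1)h. \tag{9}$$

In case (a), two of the $2^p+1$ iterates of any block have integer parts that agree modulo $2$. Their midpoint belongs to $\mathcal X$. By Lemma 4(a) and (c), inequality (7) holds with $\kappa=4$ and $s_0=0$.

In case (b), two iterates of any block belong to the same convex set. Thus (7) holds with $\kappa=2$ and $s_0=0$.

In case (c), let $s_0=k_0/h\ge1$. For $s\ge s_0$, inequality (6) gives $\Delta_{sh}<\mu\sigma^2/8$. The pair of Lemma 4(b) then satisfies $\|x^i-x^j\|<\sigma$, so $x^i$ and $x^j$ lie in the same fiber. Fibers are convex, and (7) holds with $\kappa=2$.

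In each case, (9) gives the stated bound. ∎

For convex $\mathcal X$, case (b) with $h=1$ reads $\Delta_k\le2A/(k+3)$. In view of Lemma 2(b), this recovers (3) for $k\ge1$, and extends it to nonlinear constraints and to problems without a Slater point that satisfy Assumption 3.

For $h=1$, the primal argument behind (7) is classical [4, 5]. The parity argument is also familiar from proofs of Doignon's theorem. What we add is the analysis by blocks. Each block makes progress comparable to one iteration over a convex domain, even if its iterates all lie in different fibers.

We turn to the smallest feasibility error, $\varphi_k=\min_{0\le\ell\le k}\phi(x^\ell)$.

**Theorem 6.** *Under Assumptions 1–2, if Algorithm 1 executes iteration $k\ge h$, then*
$$\varphi_k\le\frac R{1-\delta}\sqrt{\frac{8\Delta_0}{\mu\lfloor k/h\rfloor}}.$$
*If Assumption 3 also holds and $k\ge2h$, then*
$$\varphi_k\le\frac{hR^2\tau}{\mu(1-\delta)^2}\,\frac{21}{k+1}.$$
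*If, in addition, $\mathcal X$ is a union of $h$ convex sets, the factor $\frac{21}{k+1}$ can be replaced by $\frac4{k+h+1}$.*

*Proof.* We may assume $\varphi_k>0$. Set $N=\lfloor k/h\rfloor$. By Lemma 4(a)–(b), each of the blocks $0,\dots,N-1$ decreases the gap by at least $\mu t^2\varphi_k^2/(8R^2)$. Summing over these blocks proves the first bound.

For the second, let $s=\lfloor N/2\rfloor\ge1$. We sum over the blocks $s,\dots,N-1$ and use (6):
$$(N-s)\frac{\tau^2\varphi_k^2}{8A}\le\frac{12A}{s+1}.$$
Since $N\ge2$, we have $(N-s)(s+1)\ge N(N+2)/4\ge\frac29(N+1)^2$. Thus $\tau\varphi_k\le\sqrt{432}\,A/(N+1)\le21hA/(k+1)$.

For a union of $h$ convex sets, Lemma 4(c) and Theorem 5(b) give instead
$$(N-s)\frac{\tau^2\varphi_k^2}{2A}\le\frac{2A}{s+3}.$$
Here $(N-s)(s+3)\ge N(N+6)/4\ge(N+2)^2/4$. Thus $\tau\varphi_k\le4A/(N+2)\le4hA/(k+h+1)$. ∎

Summing over the later iterations is a device taken from [18] and [1, Th. 6]. For $h=1$, the last bound lowers the constant of [1, Th. 6] from $27/4$ to $4$.

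### 2.4 Strong convexity in the continuous variables only

In many models, the objective is linear in the integer variables, and the constraints have large coefficients on them. The next assumption allows both.

**Assumption 4.** The set $\mathcal X$ has the form (1) with $S=\mathbb Z^p$, and $\|w\|\le D$ on $\mathcal X$ for some $D>0$. The functions $F$ and $G(\cdot,y)$ are convex on $\mathcal C$. On each fiber, $F$ is $\mu$-strongly convex and every $G(\cdot,y)$ is $R$-Lipschitz.

We suppose here that $A$, $D$ and a bound $\Gamma\ge F^*-\min_{\mathcal X}F$ are known. Given a target gap $\eta\in(0,\Gamma)$ and $\theta\in(0,1)$, set $J=\lceil\log_2(\Gamma/\eta)\rceil$ and
$$\eta_r=2^{J-r}\eta,\qquad\nu_r=\frac{\theta\eta_r}{2D^2},\qquad N_r=\Big\lceil\frac{D^2}\theta+\frac{1+\theta}{1-\theta}\,\frac{2A}{\eta_r}\Big\rceil.$$

The *regularized CP algorithm* has phases $r=0,\dots,J-1$ and never deletes a cut. Phase $r$ runs Algorithm 1 with $\epsilon=0$ on the objective $F_r(x)=F(x)+\nu_r\|w\|^2$, starting from the cuts already collected. It ends when Algorithm 1 stops or after $2^pN_r$ oracle calls.

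**Theorem 7.** *Under Assumptions 3–4, the regularized CP algorithm produces a set of cuts $\mathcal B$ with $F^*-v(\mathcal B)\le\eta$. Its number of oracle calls is at most*
$$2^p\Big(\frac{1+\theta}{1-\theta}\,\frac{2A}\eta+\Big(1+\frac{D^2}\theta\Big)\Big\lceil\log_2\frac\Gamma\eta\Big\rceil\Big).$$
*For $\theta=\sqrt{\eta/\Gamma}$, this is $(2+o(1))\,2^pA/\eta$ as $\eta\to0$.*

*Proof.* The count follows from $\sum_{r<J}1/\eta_r\le1/\eta$. Let $\mathcal N_r$ be the set of cuts collected in the first $r$ phases. We prove by induction that $v(\mathcal N_r)\ge F^*-\eta_r$. This holds for $r=0$, since $\eta_0\ge\Gamma$.

Let $x^0,x^1,\dots$ be the iterates of phase $r$, including a minimizer for its final set of cuts. Put $E_k=F^*-F_r(x^k)$. This sequence is nonincreasing. Since $F_r\ge F$, it satisfies $E_0\le\eta_r$ and $E_k\le\tau\phi(x^k)^+$.

Suppose that its last term exceeds $(1-\theta)\eta_r/2$. Then all the iterates are infeasible, so the phase contains $N_r$ blocks, with $h=2^p$. In each block, choose $i<j$ such that $w^i\equiv w^j$ modulo $2$.

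- If $w^i\ne w^j$, then $\|w^i-w^j\|\ge2$. The midpoint of $x^i$ and $x^j$ is feasible in the relaxation solved by $x^i$, so $F_r(x^i)\le\frac12(F_r(x^i)+F_r(x^j))-\nu_r$. Hence $E_i-E_j\ge2\nu_r$. There are fewer than $\eta_r/(2\nu_r)=D^2/\theta$ such blocks.
- If $w^i=w^j$, the proofs of Lemma 4(a), Lemma 4(c) and (8) apply to $F_r$ within this fiber. They give $1/E_j-1/E_i\ge1/(2A)$. The total increase of $1/E_k$ is less than $\frac2{(1-\theta)\eta_r}-\frac1{\eta_r}$. There are thus fewer than $\frac{1+\theta}{1-\theta}\frac{2A}{\eta_r}$ such blocks.

This gives fewer than $N_r$ blocks, a contradiction. The last term is therefore at most $(1-\theta)\eta_r/2$. Finally, $F\ge F_r-\theta\eta_r/2$ on $\mathcal X$, so $v(\mathcal N_{r+1})\ge F^*-\eta_r/2=F^*-\eta_{r+1}$. ∎

## 3 Optimality of the convergence rate

We fix $\mu,R,\tau,\delta$ and a non-empty discrete set $S\subset\mathbb R^p$. Subsection 3.1 builds hard continuous instances, and Subsection 3.2 places independent copies of them on several fibers. The lower bounds follow in Subsection 3.3. As usual for dimension-free bounds, the number $q$ of continuous variables grows with $k$.

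### 3.1 Two families of continuous instances

A *base instance* consists of:

- a polytope $U\subset\mathbb R^q$ containing $0$;
- a $1$-strongly convex function $f\colon\mathbb R^q\to\mathbb R$ with $f(0)=0$;
- a finite subset $Z$ of the unit ball, containing a vector $z^*$ such that $f(u)+u^\top z^*\ge0$ on $U$;
- a $\delta$-oracle $\hat z\colon U\to Z$ for $\phi_0(u)=\max_{z\in Z}u^\top z$.

The problem $\min\{f(u):u\in U,\ \phi_0(u)\le0\}$ then has value $0$. The *radius* of the instance is $\varrho=\max_{u\in U}\|u\|$.

**Lemma 8.** *Let $\gamma\in(0,1)$. For all large $N$, there exist a base instance and points $u^0,\dots,u^N\in U$ with the following properties.*

*(a) For $0\le i\le N$, the point $u^i$ is the unique minimizer of $f$ on $U$ under the constraints $u^\top\hat z(u^l)\le0$, $l<i$. Moreover, $(u^i)^\top\hat z(u^i)>0$.*

*(b) $f(u^N)=-2\gamma^3/\big(t^2(N+N^{5/6})\big)$.*

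*(c) Some $\hat u\in U$ satisfies $\phi_0(\hat u)<0$, and the radius tends to $0$ as $N\to\infty$.*

*Proof.* See Appendix A.5. ∎

The second family adapts to inexact oracles the standard sparsity lower bound for the Frank–Wolfe algorithm [18]. Related bounds for bundle methods appear in [19].

**Lemma 9.** *For all large $N$, there is a base instance of radius $1/(t\sqrt{2N})$ with the following property. Any set of at most $N$ constraints returned by its oracle is satisfied by some $u\in U$ with $f(u)\le-1/(8t^2N)$.*

*Proof.* Let $q=2N\ge t^{-2}$, $z^*=\mathbf 1/(tq)$ and $Z=\{e_1,\dots,e_q,z^*\}$. Take $U=[0,1/(tq)]^q$ and $f(u)=\frac12\|u\|^2-u^\top z^*$.

At $u$, the oracle returns a vector $e_i$ for which $u_i$ is largest. This satisfies (2), since $u\ge0$ and $\max_iu_i\ge t\,u^\top z^*$. Given at most $N$ returned vectors, set the corresponding coordinates to $0$ and all others to $1/(tq)$. This point satisfies the returned constraints, and $f(u)\le-N/(2t^2q^2)=-1/(8t^2N)$. ∎

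### 3.2 Lifting to the vertices of an empty polytope

A polytope $P$ is *empty in $S$* if $P\cap S$ is exactly its set of vertices. We use a theorem of Hoffman [14] (see also [20, Prop. 1]): for discrete $S$, the number $H(S)$ is the supremum of the numbers of vertices of polytopes empty in $S$.

Let $h\le H(S)$ be a positive integer. Any subset of the vertices of an empty polytope spans an empty polytope. So there is an empty polytope $P$ with exactly $h$ vertices $w_1,\dots,w_h$. For $S=\mathbb Z^p$ and $h=2^p$, one can take the unit cube. Placing hard continuous instances over the vertices of the cube is an idea from [11, 12]. The version below keeps track of the constants.

Choose affine functions $\ell_r$ with $\ell_r(w_r)=0$ and $\ell_r(w_{r'})\le-1$ for $r'\ne r$. If $h=1$, take $\ell_1=0$. With $K=\frac\mu2\max_r\|w_r\|^2$, the function
$$\psi(w)=\frac\mu2\|w\|^2+\max_r\Big\{K\ell_r(w)-\frac\mu2\|w_r\|^2\Big\}$$
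is $\mu$-strongly convex and vanishes at every $w_r$.

Given a base instance and $\gamma\in(0,1)$, set $L=\gamma R\tau/\mu$. The *lifted instance* has domain (1) with $\mathcal C=P\times LU$. Its objective and constraints are
$$F(w,Lu)=\psi(w)+\mu L^2f(u),\qquad g_{r,z}(w,Lu)=\gamma RL\,\big(u^\top z+2\varrho\,\ell_r(w)\big),$$
for $1\le r\le h$ and $z\in Z$. We take for $\mathcal Y$ the finite set of coefficient vectors of these affine functions. The lifted instance has three properties.

**(L1)** The function $F$ is $\mu$-strongly convex. The Lipschitz constant of $g_{r,z}$ is at most $\gamma R\,(1+4L^2\varrho^2\|\nabla\ell_r\|^2)^{1/2}$. Hence Assumption 1 holds when $\varrho$ is small enough.

**(L2)** The fibers are the sets $\{w_r\}\times LU$. On fiber $r$, every constraint $g_{r',z}$ with $r'\ne r$ is at most $-\gamma RL\varrho$, so it removes no point. Since $\phi_0\ge-\varrho$ on $U$, we have $\phi(w_r,Lu)=\gamma RL\,\phi_0(u)$. Returning $g_{r,\hat z(u)}$ at $(w_r,Lu)$ therefore defines a $\delta$-oracle.

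**(L3)** We have $\tau\gamma RL=\mu L^2=\gamma^2t^2A$. On every fiber, it follows that $F=\gamma^2t^2A\,f$ and $F+\tau\phi=\gamma^2t^2A\,(f+\phi_0)\ge0$. Thus $F^*=0$ and Assumption 3 holds.

### 3.3 The exact worst-case rate

Call an instance *admissible* if its domain has the form (1), for the fixed set $S$ and any $q$, and it satisfies Assumptions 1 and 3 with the fixed constants. Let $\mathcal E_k(S)$ be the supremum of $F^*-F(x^k)$ over all admissible instances, all $\delta$-oracles, and all runs of Algorithm 1 that keep every cut and execute iteration $k$.

**Theorem 10.** *For every non-empty discrete set $S$,*
$$2H(S)A\le\liminf_{k\to\infty}k\,\mathcal E_k(S)\le\limsup_{k\to\infty}k\,\mathcal E_k(S)\le12H(S)A.$$
*In particular, $\mathcal E_k(S)=O(1/k)$ if and only if $H(S)$ is finite. If $S$ is uniformly discrete, then*
$$\lim_{k\to\infty}k\,\mathcal E_k(S)=\frac{2\,H(S)\,R^2\tau^2}{\mu(1-\delta)^2}.$$

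*Proof.* The upper bounds follow from Lemma 1 and Theorem 5, since $k_0$ depends only on $S$ and the fixed constants.

For the lower bound, fix a positive integer $h\le H(S)$ and $\gamma\in(0,1)$. For large $k$, let $N=\lfloor k/h\rfloor$ and lift the instance of Lemma 8. The result is admissible by (L1), (L3) and Lemma 8(c). We run the algorithm with $\epsilon=0$.

We claim that every iteration $j\le k$ is executed, and that
$$\mathcal M^j=\{g_{r,\hat z(u^i)}:1\le r\le h,\ 0\le i<n_r\}$$
for some integers $0\le n_r\le N+1$ with sum $j$. This is true for $j=0$.

Suppose it is true for $j$. By (L2) and Lemma 8(a), if $n_r\le N$, the unique minimizer of the relaxation on fiber $r$ is $(w_r,Lu^{n_r})$. Each successive cut removes this unique minimizer. The minimum on fiber $r$ is thus a strictly increasing function of $n_r\in\{0,\dots,N+1\}$, and this function is the same for all fibers.

Hence $x^j=(w_r,Lu^{n_r})$ for an index $r$ that minimizes $n_r$, and $n_r\le\lfloor j/h\rfloor\le N$. The oracle returns the violated cut $g_{r,\hat z(u^{n_r})}$, so the algorithm continues and $n_r$ increases by one. This proves the claim.

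For $j=k$, (L3) and Lemma 8(b) now give
$$F^*-F(x^k)\ge-\gamma^2t^2A\,f(u^N)=\frac{2\gamma^5A}{N+N^{5/6}}.$$
Thus $\liminf_kk\,\mathcal E_k(S)\ge2\gamma^5hA$. We let $\gamma\to1$ and take the supremum over $h$. ∎

**Remark 1.** For $p=0$, these instances have a convex domain, linear constraints and a Slater point. The vector $\tau\gamma Rz^*$ is an optimal dual solution, and it is $\tau$ times a constraint vector. The instances are therefore covered by [1, Th. 5], with constants at most $R$ and $\tau$. So the constant $2$ in (3) cannot be lowered, for any $\delta$.

The last theorem shows that the factor $H(S)/(1-\delta)^2$ does not come from the way the CP algorithm chooses its query points.

**Theorem 11.** *Let $h\le H(S)$ be a positive integer. For all large $k$, there are an admissible instance and a $\delta$-oracle with the following property. If $\mathcal B$ is the set of constraints returned at any $k$ points of $\mathcal X$, then*
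$$F^*-v(\mathcal B)\ge\frac{hA}{9k}.$$

*Proof.* Lift the instance of Lemma 9, with $N=\lfloor k/h\rfloor$ and $\gamma^2=8/9$. It is admissible for large $k$. Some fiber contains at most $N$ of the query points. By (L2), the constraints returned at the other points do not affect this fiber. Lemma 9 and (L3) give $v(\mathcal B)\le-\gamma^2A/(8N)\le-hA/(9k)$. ∎

**Remark 2.** In these lifted instances, consider a cut that gives total weight $\lambda_r$ to the constraints $g_{r,z}$, $z\in Z$. On fiber $r$, it is at most $\gamma RL\varrho(2\lambda_r-1)$, so it removes points from at most one fiber. A relaxation with fewer than $h$ cuts is therefore no better than the relaxation without cuts. For $h=H(S)$, the number $2h$ in Proposition 3 is thus optimal up to a factor $2$.

## 4 Conclusion

The $O(1/k)$ rate of the CP algorithm with an inexact oracle does not require a convex domain or a zero duality gap. Asymptotically, $p$ integer variables multiply the worst-case gap by exactly $2^p$, and a general uniformly discrete set multiplies it by its Helly number.

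Two questions remain open. We do not know whether the constant $2$ is valid for $\mathbb Z^p$ without the offset $k_0$ of Theorem 5(c). We also do not know whether the aggregated cuts of Proposition 3 can be found without examining every fiber.

## References

[1] A. Oustry, M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optim. Lett.* 19, 437–462 (2025). arXiv:2307.14181.

[2] J. W. Blankenship, J. E. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.* 19 (1976).

[3] J. E. Kelley. The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.* 8 (1960).

[4] E. S. Levitin, B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6 (1966).

[5] D. M. Topkis. Cutting-plane methods without nested constraint sets. *Oper. Res.* 18 (1970).

[6] M. Cerulli, A. Oustry, C. D'Ambrosio, L. Liberti. Convergent algorithms for a class of convex semi-infinite programs. *SIAM J. Optim.* 32 (2022).

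[7] H. Arai, D. Kitahara. One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method. arXiv:2605.03711 (2026).

[8] M. A. Duran, I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Math. Program.* 36 (1986).

[9] T. Westerlund, F. Pettersson. An extended cutting plane method for solving convex MINLP problems. *Comput. Chem. Eng.* 19 (1995).

[10] H. Hijazi, P. Bonami, A. Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS J. Comput.* 26 (2014).

[11] A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.* 27 (2017).

[12] A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. *Math. Program.* 210, 3–45 (2025).

[13] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3 (1973).

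[14] A. J. Hoffman. Binding constraints and Helly numbers. *Ann. New York Acad. Sci.* 319 (1979).

[15] G. Averkov, R. Weismantel. Transversal numbers over subsets of linear spaces. *Adv. Geom.* 12 (2012).

[16] M. Baes, T. Oertel, R. Weismantel. Duality for mixed-integer convex minimization. *Math. Program.* 158, 547–564 (2016).

[17] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, S. Weltge. Optimality certificates for convex minimization and Helly numbers. arXiv:1610.08648 (2016).

[18] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proc. ICML* (2013).

[19] A. Saha, X. Zhang, S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334 (2009).

[20] G. Ambrus, M. Balko, N. Frankl, A. Jung, M. Naszódi. On Helly numbers of exponential lattices. arXiv:2301.04683 (2023).

[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press (1970).

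## Appendix A

### A.1 Notation

| Symbol or term | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm |
| $a^+$ | $\max\{a,0\}$ |
| $e_i$, $\mathbf 1$ | coordinate vectors, all-ones vector |
| $\mathsf{conv}$ | convex hull |
| $F$ is $\mu$-strongly convex | $F-\frac\mu2\lVert\cdot\rVert^2$ is convex |
| $S$ is discrete | every bounded set contains finitely many points of $S$ |
| $S$ is uniformly discrete | distances between distinct points of $S$ have a positive lower bound |
| $t$, $A$, $\Delta_k$ | $1-\delta$, $\ R^2\tau^2/(\mu t^2)$, $\ F^*-F(x^k)$ |

### A.2 Proof of Lemma 1

Among $h+1$ points of a union of $h$ convex sets, two lie in the same set, and so does their midpoint.

Now let $\mathcal X$ have the form (1) with $h=H(S)<\infty$, and let $x_j=(w_j,u_j)\in\mathcal X$ for $0\le j\le h$. As in [14], consider the sets $K_j=\mathsf{conv}\{w_l:l\ne j\}$. The point $w_j\in S$ belongs to every $K_l$ with $l\ne j$. So any $h$ of these sets have a common point in $S$, and therefore all of them contain some $\bar w\in S$.

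The convex set
$$\Lambda=\Big\{\lambda\in\mathbb R_+^{h+1}:\sum_j\lambda_j=1,\ \sum_j\lambda_jw_j=\bar w\Big\}$$
thus contains, for each $j$, a point with $\lambda_j=0$. The subsets $\{\lambda\in\Lambda:\lambda_j>\frac12\}$ are relatively open and pairwise disjoint, and none of them equals $\Lambda$. Since $\Lambda$ is connected, they do not cover it. Hence some $\lambda\in\Lambda$ has all its coordinates at most $\frac12$.

A vertex of the polytope $\{\lambda:0\le\lambda_j\le\frac12,\ \sum_j\lambda_j=1\}$ has at most one coordinate outside $\{0,\frac12\}$. As the coordinates sum to $1$, it has none. The vertices are thus the vectors $\frac12(e_i+e_j)$ with $i<j$.

Consequently, $\bar x=\sum_j\lambda_jx_j$ is a convex combination of pairwise midpoints. It belongs to $\mathcal C$ and its first component is $\bar w$, so $\bar x\in\mathcal X$. ∎

### A.3 Proof of Lemma 2

(a) It suffices to find a constant for each convex piece. If $\min\phi=c>0$ on the piece, any $\tau\ge(F^*-\min_{\mathcal X}F)/c$ works.

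Otherwise, the piece contains $\hat x$ with $\phi(\hat x)=-c<0$. Feasible points satisfy the inequality for any $\tau$. If $x$ is in the piece and $\phi(x)=a>0$, then $(cx+a\hat x)/(c+a)$ is feasible. By convexity, $(c+a)F^*\le cF(x)+aF(\hat x)$. So any $\tau\ge(F(\hat x)-F^*)/c$ works.

(b) In [1], $G(x,y)=x^\top a(y)$, and the constant $\tau$ is such that an optimal dual solution $z^*$ belongs to $\tau\,\mathsf{conv}(a(\mathcal Y))$. Strong duality gives $F^*\le F(x)+x^\top z^*\le F(x)+\tau\phi(x)$ for all $x\in\mathcal X$. ∎

### A.4 Proof of Proposition 3

At most $h$ cuts are added between two management steps. It is therefore enough to find a valid set $\mathcal B^k$ with at most $h$ elements when $\mathcal M^k\ne\emptyset$. Let $\bar v=F(x^k)$, and let $W\subset S$ be the finite set of points with a non-empty fiber.

For each $w\in W$, we construct a cut $g_w\in\mathsf{conv}(\mathcal M^k)$ that is positive at every point of the fiber where $F<\bar v$.

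- If no point of the fiber satisfies all the cuts of $\mathcal M^k$, the minimax theorem gives a convex combination of them that is positive on the whole fiber.
- Otherwise, the relaxation restricted to the fiber is a feasible problem with a finite convex objective and finitely many affine constraints. Its value is finite, so it has Lagrange multipliers [21, Th. 28.2]. Thus $F+\sum_{g\in\mathcal M^k}\lambda_gg\ge\bar v$ on the fiber for some $\lambda\ge0$. We normalize $\lambda$ to obtain $g_w$. If $\lambda=0$, any cut of $\mathcal M^k$ will do.

Let $K_w$ be the projection on $\mathbb R^p$ of the convex set $\{x\in\mathcal C:F(x)<\bar v,\ g_w(x)\le0\}$. We have $K_w\cap S\subset W$ and $w\notin K_w$, so these sets have no common point in $S$. By definition of $H(S)$, some subfamily of at most $h$ of them has none.

Let $\mathcal B^k$ consist of the corresponding cuts. No point of $\mathcal X$ with $F<\bar v$ satisfies them all, while $x^k$ does. Hence $v(\mathcal B^k)=\bar v$. ∎

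### A.5 Proof of Lemma 8

**Construction.** Let $q=2N+1$, with coordinates indexed by $0,\dots,2N$. Set $\rho=1-N^{-2/3}$ and $\alpha=2\gamma^2/t$. For $0\le i\le N$, define
$$d_i=\frac\alpha{i+N^{5/6}},\qquad u^i=d_i\sum_{l=i}^{2N}\rho^{\,l-i}e_l.$$
Put $d_{N+1}=0$, $u^{N+1}=0$ and $\hat u=-\mathbf 1/q$. We take
$$U=\mathsf{conv}\{u^0,\dots,u^{N+1},\hat u\},\qquad z^*=\frac{1-\rho}t\,\mathbf 1,\qquad Z=\{e_0,\dots,e_N,z^*\}.$$
For large $N$, we have $\|z^*\|^2=(2N+1)N^{-4/3}/t^2\le1$. Clearly $\phi_0(\hat u)<0$.

The vectors $u^0,\dots,u^N$ are linearly independent. They satisfy $u_{2N}=\rho\,u_{2N-1}$, and $\hat u$ does not. For any $B\in\mathbb R$, we can therefore choose $c$ such that $f(u)=\frac12\|u\|^2+c^\top u$ satisfies
$$f(u^i)=-\frac{\gamma d_i}t\quad(0\le i\le N+1),\qquad c^\top\hat u=B.$$
This gives (b). The number $B$ will be chosen last.

**Distances.** Let $\omega=d_0/(1-\rho^2)$. Then $\omega\le\alpha N^{-1/6}\to0$, and

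$$\|u^i\|^2\le\frac{d_i^2}{1-\rho^2}\le\omega d_i. \tag{10}$$

Together with $\|\hat u\|=q^{-1/2}$, this shows that the radius tends to $0$, which completes (c).

Let $i<j\le N$. Extending the two geometric sequences to infinity can only increase their distance. We also have $1-\rho^{j-i}\le(j-i)(1-\rho)$ and $(j-i)d_id_j=\alpha(d_i-d_j)$. Therefore
$$\|u^i-u^j\|^2\le\frac{(d_i-d_j)^2+2d_id_j(1-\rho^{j-i})}{1-\rho^2}\le\Big(\omega+\frac{2\alpha}{1+\rho}\Big)(d_i-d_j).$$
By (10), the final bound also holds for $j=N+1$. The factor in parentheses tends to $\alpha<2\gamma/t$. Thus, for large $N$ and all $i<j\le N+1$,

$$\nabla f(u^i)^\top(u^j-u^i)=f(u^j)-f(u^i)-\tfrac12\|u^j-u^i\|^2\ge0. \tag{11}$$

**Optimality of $u^i$.** We claim that, for suitable $\beta\ge0$ and all large $B$,

$$\Big(\nabla f(u^i)+\beta\sum_{l<i}e_l\Big)^\top(u-u^i)\ge0\qquad\forall u\in U,\quad 0\le i\le N. \tag{12}$$

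It suffices to check the points that generate $U$.

- For $u=u^j$ with $j\ge i$, the term in $\beta$ vanishes and (11) applies.
- For $u=u^j$ with $j<i$, the term in $\beta$ is at least $\beta d_j$, and the other term does not depend on $B$. We fix $\beta$ large enough for all these pairs.
- For $u=\hat u$, the left-hand side is $B$ plus a quantity independent of $B$. It is nonnegative for large $B$.

We fix such a $B\ge0$. If $u\in U$ satisfies $u_l\le0$ for all $l<i$, then (12) gives $\nabla f(u^i)^\top(u-u^i)\ge0$. The point $u^i$ satisfies these constraints, so it is the unique minimizer of $f$ under them.

**The vector $z^*$ and the oracle.** For $i\le N$,
$$\frac{(1-\rho^N)d_i}t\le(u^i)^\top z^*=\frac{(1-\rho^{2N-i+1})d_i}t\le\frac{d_i}t.$$
Since $\rho^N\to0$ and $\omega\to0$, inequality (10) gives, for large $N$,
$$(c+z^*)^\top u^i=f(u^i)-\tfrac12\|u^i\|^2+(u^i)^\top z^*\ge d_i\Big(\frac{1-\rho^N-\gamma}t-\frac\omega2\Big)\ge0.$$
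After increasing $B$ if necessary, we also have $(c+z^*)^\top\hat u\ge0$. Hence $f(u)+u^\top z^*\ge0$ on $U$.

Finally, $\phi_0(u^i)\le d_i/t$ and $e_i^\top u^i=d_i>0$. The oracle that returns $e_i$ at $u^i$ for $i\le N$, and an exact maximizer elsewhere, thus satisfies (2). We have obtained a base instance, and (a) holds. ∎
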